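\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{Remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\allowdisplaybreaks
\title{Robust Consumption and Portfolio Choice with Epstein--Zin Utility in the Heston Model: Saddle Points and the Critical Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\textbf{Abstract.} We solve the finite-horizon consumption and portfolio problem of a robust Epstein--Zin investor in the Heston model. The risk aversion $\gamma\ne1$ and the elasticity of intertemporal substitution $\psi\ne1$ are arbitrary, and the Feller condition is not assumed. The bequest weight is positive, and it may also be zero when $\theta=(1-\gamma)/(1-1/\psi)>0$. When the entropy penalty is scaled by continuation utility, and utility is defined through minimal supersolutions, there is an exact alternative. If $\psi<1$, or the horizon is below an explicit $T^*\in(0,\infty]$, the game has a saddle point among all strategies with positive consumption and wealth and all equivalent models. Otherwise its value is infinite at every positive initial variance. In the first case the same rules also satisfy the saddle inequalities for Maenhout's value-scaled penalty, against all controls whose utility exists, provided that $\theta\le1$ or $\gamma<1$. The proofs rest on a verification argument which does not need a monotonic aggregator.

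\textbf{Key words:} stochastic differential utility, robust control, saddle point, HJBI equation, non-monotonic aggregator, Heston model.

\section{Introduction}

The continuous time theory of consumption and investment began with Merton \cite{Merton}. Duffie and Epstein \cite{DE} added stochastic differential utility, whose Epstein--Zin form separates the risk aversion $\gamma$ from the elasticity of intertemporal substitution (EIS) $\psi$. Its aggregator is not Lipschitz, and it satisfies a one-sided Lipschitz (monotonicity) condition only if $\theta=\frac{1-\gamma}{1-1/\psi}\le1$. This leaves out ordinary values such as $\gamma=5$, $\psi=1/2$.

Two approaches have been used for incomplete markets with a finite horizon. By dynamic programming, Kraft, Seifried and Steffensen \cite{KSS13} solved the Heston model under a relation between $\gamma$, $\psi$ and the correlation which makes the Bellman equation linear. Kraft, Seiferling and Seifried \cite{KSS17} removed this relation for markets with bounded coefficients. By backward equations and duality, Xing \cite{Xing} and Matoussi and Xing \cite{MX} treated the Heston model for $\gamma,\psi>1$ and a variance which does not reach zero. Feng, Tian and Zheng \cite{FTZ} and Hu, Liang and Tang \cite{HLT} studied unbounded markets for $\psi>1$ under exponential moment conditions. The infinite-horizon problem is treated by Herdegen, Hobson and Jerome \cite{HHJ} for constant coefficients, and in factor models by Bayraktar and Lawless \cite{BL} for $0<\theta<1$ and by Tai \cite{Tai} for $\theta>0$. The last paper restricts the competing strategies when $\gamma>1$ and $\theta>1$.

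A robust investor in the sense of Anderson, Hansen and Sargent \cite{AHS} guards against alternative models, which are penalized by entropy. Maenhout \cite{Maenhout} scaled this penalty by the value function and introduced a robustness parameter $a$. Pu and Zhang \cite{PZ}, the work closest to ours, proved a verification theorem for games with a monotonic aggregator and applied it to the Heston model with Maenhout's penalty. Their solution \cite[Theorem 4.2]{PZ} needs the relation
\begin{equation}\label{knife}
\psi=2-\gamma-a+\frac{(1-\gamma-a)^2}{\gamma+a}\rho^2 .
\end{equation}
It also needs $\theta\le1$, $1<\gamma<3/2$, a correlation $\rho\le0$, a positive risk premium, no bequest and two lower bounds on the speed of mean reversion. Moreover, the controls of both players are subject to sign and size constraints. A linearizing relation of the same kind is still imposed in the recent work of Guo, Li and Zhou \cite{GLZ}.

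In this paper we first extend the verification argument. Monotonicity is replaced by an inequality for a convex function of the two payoffs being compared, and this inequality holds for every Epstein--Zin aggregator. In the financial market, two estimates on short time intervals then remove all moment conditions on the controls (Theorem \ref{thm:market}). Besides Maenhout's penalty we treat the penalty scaled by the investor's own continuation utility, a recursive penalty of the kind asked for in \cite[Remark 3.3]{PZ}. The link between such penalties and higher risk aversion is known from Skiadas \cite{Skiadas} and \cite{Maenhout}; see Chen, Park and Wong \cite{CPW} for a dividend problem.

Our main result is Theorem \ref{thm:main}, in which relation \eqref{knife}, the conditions on the market and the constraints on the controls are dropped. For the recursive penalty it covers all $\gamma,\psi\neq1$, with a positive bequest weight if $\theta<0$. A saddle point exists unless $\psi>1$ and $T\ge T^*$, and in that case the value is infinite if the initial variance is positive. Here $T^*$ is a Riccati explosion time of the type familiar from power utility and moment explosions \cite{KO,AP}. For $\psi<1$ the solution continues beyond $T^*$ and its portfolio weight stays bounded. Even without robustness, the theorem covers parameters outside the finite-horizon results cited above. For Maenhout's penalty we exclude the regime $\gamma>1$, $\theta>1$, in which the utility equation itself can have a continuum of solutions (Remark \ref{rem:nonunique}). In general the solution is given by a scalar parabolic equation, and we claim a closed form only under \eqref{knife}.

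Section 2 contains the general verification theorem. Section 3 sets up the market and verifies the robust decision rules. Section 4 solves the Heston model and compares robust with non-robust investors.

\section{A verification theorem}

Fix $T<\infty$. Let $(\mathscr F_t)_{t\le T}$ be the augmented filtration of a Brownian motion $B$ on $(\Omega,\mathscr F_T,\mathbb P)$, and let $\E_t$ denote conditional expectation given $\mathscr F_t$. By a local submartingale (supermartingale) on $[t_0,t_1)$ we mean a process whose increments from $t_0$ are, on each $[t_0,t]$ with $t<t_1$, those of a continuous local martingale plus a continuous nondecreasing (nonincreasing) process. A process is of class (D) on $[t_0,t_1)$ if its values at stopping times in $[t_0,t_1)$ are uniformly integrable.

\begin{definition}
Let $\mathbb J$ be an open interval. A gauge is a continuous function $\Psi:\mathbb J^2\to[0,\infty)$ which vanishes exactly on $\{j_1\le j_2\}$ and which, on $\{j_1>j_2\}$, is $C^2$ and convex with $\partial_1\Psi\ge0\ge\partial_2\Psi$.
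\end{definition}

Convex test functions are a known tool for backward equations, see e.g. \cite{BQR}. The next lemma takes the place of the stochastic Gronwall inequality used in \cite{KSS13,PZ}. It holds under any probability measure.

\begin{lemma}\label{lem:comp}
Let $J^1,J^2$ be continuous adapted $\mathbb J$-valued processes on $[t_0,t_1)$. Suppose that $J^1+\int f^1dt$ is a local submartingale and $J^2+\int f^2dt$ is a local supermartingale. Let $\Psi$ be a gauge such that, at the point $(J^1,J^2)$,
\[
\partial_1\Psi\, f^1+\partial_2\Psi\, f^2\le k\Psi+g\quad\text{on }\{J^1>J^2\},
\]
where $k$ and $g\ge0$ are progressive, $\int_0^T|k|dt<\infty$ and $\E\int_{t_0}^{t_1}e^{\int_0^tk}g_tdt<\infty$. If $\Pi_t=e^{\int_0^tk}\Psi(J^1_t,J^2_t)$ is of class (D) and tends to $0$ as $t\uparrow t_1$, then
\[
\Pi_s\le\E_s\int_s^{t_1}e^{\int_0^tk}g_tdt,\qquad s\in[t_0,t_1).
\]
In particular, $J^1\le J^2$ if $g=0$.
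\end{lemma}

\begin{proof}
For large $n$ let $\tau_n=\inf\{t\ge s:J^1_t-J^2_t\le1/n\}\wedge(t_1-1/n)$. It\^o's formula applies on $[s,\tau_n]$. The second order term is nonnegative by convexity. The monotone parts of $J^1$ and $J^2$ contribute nonnegative terms, by the signs of $\partial_1\Psi$ and $\partial_2\Psi$. Thus $\Pi+\int e^{\int k}g\,dt$, stopped at $\tau_n$, is a local submartingale of class (D), and
\[
\Pi_s\le\E_s\Pi_{\tau_n}+\E_s\int_s^{t_1}e^{\int_0^tk}g_tdt .
\]
Let $\tau=\lim\tau_n$. Either $\tau=t_1$ or $J^1_\tau\le J^2_\tau$. In both cases $\Pi_{\tau_n}\to0$ a.s., and hence in $L^1$.
\end{proof}

Consider now the game of \cite[Section 2]{PZ}. Its state takes values in $\Xi\subseteq\R^n$, and
\begin{equation}\label{game}
\begin{aligned}
dX_t&=b(t,X_t,u_t,v_t)dt+\sigma(t,X_t,u_t,v_t)dB_t,\qquad X_0=x,\\
J_t&=\E_t\Big[\int_t^Tf(s,X_s,u_s,v_s,J_s)ds+\Phi(X_T)\Big].
\end{aligned}
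\end{equation}
The maximizer uses feedback controls $u$, the minimizer uses adapted controls $v$, and $J(u,v)=J_0$. Let $\mathcal L^{u,v}$ be the generator of $(t,X_t)$. Let $w\in C^{1,2}([0,T)\times\Xi)\cap C([0,T]\times\Xi)$ be $\mathbb J$-valued for $t<T$ and solve the Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation
\[
\sup_u\inf_v\{\mathcal L^{u,v}w+f(t,x,u,v,w)\}=0,\qquad w(T,\cdot)=\Phi .
\]
We assume the following.

(B1) The infimum is attained at a measurable $v^*(t,x,u)$ and the supremum at an admissible feedback $u^*(t,x)$. For all admissible pairs, including those of the form $(u,v^*)$, system \eqref{game} has a unique solution, and $J$ is $\mathbb J$-valued on $[0,T)$.

(B2) There are a gauge $\Psi$ and a constant $k$ such that, for $j_1>j_2$,
\[
\partial_1\Psi(j_1,j_2)f(t,x,u,v,j_1)+\partial_2\Psi(j_1,j_2)f(t,x,u,v,j_2)\le k\Psi(j_1,j_2).
\]

(B3) The processes $\Psi(J_t,w(t,X_t))$ for the pairs $(u,v^*)$, and $\Psi(w(t,X_t),J_t)$ for the pairs $(u^*,v)$, are of class (D) and tend to $0$ as $t\uparrow T$.

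\begin{theorem}\label{thm:general}
Under (B1)--(B3), $J(u,v^*)\le w(0,x)\le J(u^*,v)$ for all $u$ and $v$. Hence
\[
w(0,x)=J(u^*,v^*)=\sup_u\inf_vJ(u,v).
\]
\end{theorem}

\begin{proof}
By It\^o's formula, $w(t,X_t)+\int_0^tf(s,X_s,u_s,v_s,w(s,X_s))ds$ is a local supermartingale for $(u,v^*)$ and a local submartingale for $(u^*,v)$. The corresponding process with $J$ in place of $w$ is a martingale. Apply Lemma \ref{lem:comp} with $g=0$ in each case.
\end{proof}

\begin{Remark}
Theorem \ref{thm:general} contains the max--min assertion of \cite[Theorem 2.3]{PZ}. The monotonicity condition (A3) there is (B2) for $\Psi=(j_1-j_2)^+$. Let $Z=\pm(J-w(\cdot,X))$ be the difference occurring in (B3). Condition (A4) there makes its martingale part a true martingale. Stopping at the first time after $\tau$ at which $Z\le0$ therefore gives $Z_\tau^+\le C\E_\tau\int_0^T|Z_t|dt$. The integral has finite mean by (A5), so (B3) holds.

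The min--max identity also stated in \cite{PZ} needs an additional Isaacs condition. For $b=\sigma=\Phi=0$, $f=(u-v)^2$ and controls in $[0,1]$, the lower value is $0$, while $J(0,v)+J(1,v)\ge T/2$ for every $v$. For this reason, the saddle points below use a model which does not react to the investor's strategy.
\end{Remark}

\section{The market and the robust problem}

\subsection{The market model}

From now on $B=(B^1,B^2)$. There is a bond with constant rate $r$, and a stock $P$ driven by a factor $Y$:
\begin{align*}
dP_t&=P_t[(r+\sigma_t\vartheta_t)dt+\sigma_tdB^1_t],\\
dY_t&=\alpha(t,Y_t)dt+\beta(t,Y_t)(\rho\,dB^1_t+\sqrt{1-\rho^2}\,dB^2_t),\qquad Y_0=y.
\end{align*}
Here $\sigma_t$ and $\vartheta_t$ are functions of $(t,Y_t)$, with $\sigma\ne0$ a.e. and $\int_0^T\vartheta^2dt<\infty$. The investor has aggregator and bequest utility
\[
f(c,j)=\delta\theta j\Big[c^{1-\phi}((1-\gamma)j)^{-1/\theta}-1\Big],\qquad\Phi(x)=\epsilon\frac{x^{1-\gamma}}{1-\gamma},
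\]
where $\phi=1/\psi$ and $\theta=\frac{1-\gamma}{1-\phi}$. Our standing assumption is
\begin{equation}\label{standing}
\delta>0,\qquad \gamma,\psi\in(0,\infty)\setminus\{1\},\qquad \epsilon\ge0,\qquad \epsilon>0\ \text{ if }\theta<0 .
\end{equation}
For $\epsilon=0$ and $\theta<0$, discounting the utility equation gives $(1-\gamma)j\le0$, which is outside the domain of $f$.

The set $\mathcal U$ of strategies consists of all progressive $u=(\ell,\pi)$ with $\ell>0$ and
\[
\int_0^t(\ell+\ell^{1-\phi}+\pi^2\sigma^2)ds<\infty\quad\text{a.s. for }t<T,\text{ and also for $t=T$ if }\epsilon>0 .
\]
Consumption is $c=\ell X$, and wealth solves
\[
dX_t=X_t[(r+\pi_t\sigma_t\vartheta_t-\ell_t)dt+\pi_t\sigma_tdB^1_t],\qquad X_0=x>0 .
\]
When $\epsilon=0$, the expression $\epsilon X_T^{1-\gamma}$ means $0$.

We multiply utilities by $1-\gamma$ to make them positive. The aggregator becomes
\[
F(c,j)=\delta\theta c^{1-\phi}j^{1-1/\theta}-\delta\theta j,\qquad j>0 .
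\]
On $\mathbb J=(0,\infty)$ we use
\[
\Psi(j_1,j_2)=(j_1-j_2)^+\ \text{ if }\theta\le1,\qquad
\Psi(j_1,j_2)=\big((j_1^{1/\theta}-j_2^{1/\theta})^+\big)^\theta\ \text{ if }\theta>1 .
\]
The second function equals $j_1\Psi(1,j_2/j_1)$. It is convex because $\partial_2\Psi(1,z)=-(z^{-1/\theta}-1)^{\theta-1}$ increases on $(0,1)$. In both cases $\Psi$ is a gauge and $\Psi\le j_1$. For $j_1>j_2$,
\begin{equation}\label{gauge}
\begin{gathered}
\partial_1\Psi\,F(c,j_1)+\partial_2\Psi\,F(c,j_2)\le-\delta\theta\Psi,\qquad j_1\partial_1\Psi+j_2\partial_2\Psi=\Psi,\\
\partial_1\Psi+\partial_2\Psi\le0,\ \text{ with equality if }\theta\le1 .
\end{gathered}
\end{equation}
Indeed, for $\theta\le1$ the function $\theta j^{1-1/\theta}$ is nonincreasing, and for $\theta>1$ we have $j_1^{1-1/\theta}\partial_1\Psi+j_2^{1-1/\theta}\partial_2\Psi=0$. So $F$ satisfies (B2) for every $\theta$.

\subsection{The robust problems}

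Let $a>0$. The set $\mathcal V$ of distortions consists of all progressive $\R^2$-valued $\xi$ with $\int_0^T|\xi|^2dt<\infty$ for which the stochastic exponential $\mathcal E(\int\xi\cdot dB)$ is a martingale. It defines a measure $\Q^\xi$, with expectation $\E^\xi$ and Brownian motion $B^\xi=B-\int\xi\,dt$. Every measure equivalent to $\mathbb P$ arises in this way. This is the change of measure formulation of \cite[Remark 3.1]{PZ}, where $\xi$ is written $\Lambda^\top v$. We also allow $a=0$; then $\mathcal V=\{0\}$ and all terms containing $1/a$ are read as zero. Put
\[
\Gamma=\gamma+a,\qquad h=\frac{1-\gamma}{2a}|\xi|^2 .
\]
Formally, the investor maximizes over $u$ the infimum over $\xi$ of $I_0$, where
\begin{align*}
{\bf(P_R)}\qquad I_t&=\E^\xi_t\Big[\int_t^T\big(f(c_s,I_s)+h_sI_s\big)ds+\Phi(X_T)\Big],\\
{\bf(P_M)}\qquad I_t&=\E^\xi_t\Big[\int_t^T\big(f(c_s,I_s)+h_sw(s,X_s,Y_s)\big)ds+\Phi(X_T)\Big].
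\end{align*}
The first problem has the recursive penalty. The second has Maenhout's penalty, with $w$ the solution of the HJBI equation, and is problem (P2) of \cite{PZ}. We now give both a precise meaning in terms of $V=(1-\gamma)I$ and $W_t=(1-\gamma)w(t,X_t,Y_t)$.

A process $Z$ is \emph{piecewise of class (D)} if there are deterministic times $0=t_0<\dots<t_N=T$ and, for each $i$, events $\Omega_{i,n}\in\mathscr F_{t_{i-1}}$ increasing to $\Omega$, such that $1_{\Omega_{i,n}}Z$ is of class (D) on $[t_{i-1},t_i)$. This property survives refinement of the partition. To apply Lemma \ref{lem:comp} \emph{piecewise} means to apply it conditionally on each $\Omega_{i,n}$, for $i=N,\dots,1$. By continuity, the inequality obtained at $t_{i-1}$ gives the terminal condition for the preceding interval.

\begin{definition}\label{def:utility}
Let $u\in\mathcal U$ and $\xi\in\mathcal V$. All processes $V$ below are positive, continuous and adapted on $[0,T)$, and all properties refer to $\Q^\xi$.

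(a) $\mathcal S(u,\xi)$ is the set of $V$ such that $V+\int(F(c,V)+hV)dt$ is a local supermartingale and $\liminf_{t\uparrow T}V_t\ge\epsilon X_T^{1-\gamma}$. The payoff in ${\bf(P_R)}$ is
\[
J(u,\xi)=\frac{1}{1-\gamma}\inf\{V_0:V\in\mathcal S(u,\xi)\},\qquad\inf\emptyset=+\infty .
\]

(b) An M-utility of $(u,\xi)$ is a $V$ such that $V+\int(F(c,V)+hW)dt$ is a local martingale, $V_t\to\epsilon X_T^{1-\gamma}$, and $V+\int_0^\cdot|h|Wdt$ is piecewise of class (D). Its payoff in ${\bf(P_M)}$ is $V_0/(1-\gamma)$.
\end{definition}

\begin{Remark}
Part (a) follows the idea of minimal supersolutions \cite{DHK} and gives a payoff to every pair. It agrees with the usual definition. Indeed, let $V$ satisfy (a) with a local martingale and with $V_t\to\epsilon X_T^{1-\gamma}$, and let the discounted process $e^{\int h}V$ be piecewise of class (D). Then \eqref{gauge} and Lemma \ref{lem:comp} with $k=h-\delta\theta$ show that $V$ is the least element of $\mathcal S(u,\xi)$.

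If $I$ solves the equation in ${\bf(P_M)}$ with integrable terms and $(1-\gamma)I>0$ on $[0,T)$, then $(1-\gamma)I$ is an M-utility with $N=1$. Part (b) is weaker in that it asks for integrability only one period at a time.
\end{Remark}

\subsection{Robust decision rules}

We look for $w$ such that $W_t=(X_te^{A_t})^{1-\gamma}$, where $A_t$ is a function of $(t,Y_t)$. First let $A$ be any It\^o process on $[0,T)$, with $dA=\mu\,dt+\zeta\cdot dB$, and define $W$ by this formula. For $u\in\mathcal U$ set
\[
\Sigma=(\pi\sigma+\zeta^1,\zeta^2),\qquad q=\delta(\ell e^{-A})^{1-\phi}.
\]
Then $F(c,W)=\theta(q-\delta)W$, and It\^o's formula gives
\begin{equation}\label{ito}
dW+(F(c,W)+hW)dt=(1-\gamma)W\,[D(u,\xi)dt+\Sigma\cdot dB^\xi],
\end{equation}
where
\begin{align}
D(u,\xi)&=D^0(u)+\frac{|\xi+a\Sigma|^2}{2a},\label{D}\\
D^0(u)&=\mu+r+\frac{q-\delta}{1-\phi}-\ell+\pi\sigma\vartheta-\frac12\pi^2\sigma^2+\frac{1-\Gamma}2|\Sigma|^2 .\nonumber
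\end{align}
The concave function $D^0$ is maximal at $u^*=(\ell^*,\pi^*)$, where
\begin{equation}\label{rules}
\ell^*=\delta^\psi e^{(1-\psi)A},\qquad\pi^*\sigma=\frac{\vartheta+(1-\Gamma)\zeta^1}{\Gamma}.\qquad\text{We put }\ \xi^*=-a\Sigma^* .
\end{equation}
Stars mark quantities belonging to $(u^*,\xi^*)$; note that $q^*=\ell^*$. With
\[
G(z)=\frac{\delta^\psi e^{(1-\psi)z}-\delta\psi}{\psi-1},\qquad G'(z)=-\delta^\psi e^{(1-\psi)z}<0,
\]
the HJBI equation $D^0(u^*)=0$ along the paths of $Y$ reads
\begin{equation}\label{hjbi}
\mu+r+G(A)+\frac{(\vartheta+(1-\Gamma)\zeta^1)^2}{2\Gamma}+\frac{1-\Gamma}2|\zeta|^2=0 .
\end{equation}
For fixed $\xi$, the second derivative of $D$ in $\pi\sigma$ is $-\gamma$. For $\xi=\xi^*$, the first derivative vanishes at $\pi^*\sigma$. Hence \eqref{hjbi} implies
\begin{equation}\label{isaacs}
D(u,\xi^*)\le0\le D(u^*,\xi)\qquad\text{for all }u,\xi .
\end{equation}

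The following assumptions do not involve the competing controls. Here and below $C$ denotes a constant which may change from line to line.

(C1) There is an It\^o process $L\ge1$ on $[0,T]$, $dL=\mu^Ldt+\sigma^L\cdot dB$, with $\mu^L\le CL$ and $|\sigma^L|^2\le CL$.

(C2) Equation \eqref{hjbi} holds, and $\vartheta^2+|\zeta|^2\le CL$. If $\theta<0$, then also $\ell^*\le CL$.

(C3) If $\epsilon>0$, then $e^{(1-\gamma)A_t}\to\epsilon$ as $t\uparrow T$. If $\epsilon=0$, then $\int_0^T\ell^*dt=\infty$.

\begin{theorem}\label{thm:market}
Assume \eqref{standing} and (C1)--(C3), and let $w_0=(xe^{A_0})^{1-\gamma}/(1-\gamma)$. Then $u^*\in\mathcal U$, $\xi^*\in\mathcal V$, and the following hold.

(a) $J(u,\xi^*)\le w_0=J(u^*,\xi^*)\le J(u^*,\xi)$ for all $u\in\mathcal U$ and $\xi\in\mathcal V$. In particular, $\sup_u\inf_\xi J=\inf_\xi\sup_uJ=w_0$.

(b) Suppose that $\theta\le1$ or $\gamma<1$. Then $W^*$ is an M-utility of $(u^*,\xi^*)$. For all $u\in\mathcal U$ and $\xi\in\mathcal V$, every M-utility of $(u,\xi^*)$ has payoff at most $w_0$, and every M-utility of $(u^*,\xi)$ has payoff at least $w_0$.
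\end{theorem}

We need two lemmas. The first uses Novikov's criterion on short intervals, as in Bene\v s' argument \cite[Section 3.5.D]{KS}. Under an arbitrary $\Q^\xi$ we have no moment bounds on $L$, and part (i) shows that the penalty makes up for this.

\begin{lemma}\label{lem:short}
Assume (C1). Let $\xi\in\mathcal V$, let $\xi^\circ,\chi$ be progressive with $|\xi^\circ|^2+|\chi|^2\le KL$ for a constant $K$, and put $\eta=\xi-\xi^\circ$.

(i) For every $\varsigma>0$ and every stopping time $\tau\le T$,
\[
\E^\xi\Big[\mathcal E\Big(\int\chi\cdot dB^\xi\Big)_\tau\exp\Big(\varsigma\int_0^\tau|\eta|^2dt\Big)\Big]\ge1 .
\]

(ii) Let $\eta=0$, and let $Z>0$ satisfy $dZ=Z(\mu^Zdt+\chi\cdot dB^\xi)$ on $[0,T)$ with $\mu^Z\le KL$. Then there is $\Delta>0$ such that $\E^\xi_sZ_\tau^2\le Z_s^2e^{L_s}$ for all $s<T$ and all stopping times $\tau\in[s,(s+\Delta)\wedge T)$.
\end{lemma}

\begin{proof}
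For a large constant $M$, let $\Delta=1/M$ and $k(t)=M(s+\Delta-t)$. Then $0\le k\le1$ on $[s,s+\Delta]$.

(i) Under $\Q^\xi$ the drift of $L$ is $\mu^L+\sigma^L\cdot\xi^\circ+\sigma^L\cdot\eta\le CL+\varsigma|\eta|^2$. Hence the relative drift of
\[
\exp\Big(k(t)L_t+\int_s^t\big(\tfrac52KL-\varsigma|\eta|^2\big)\Big)
\]
is at most $(C-M)L$, with $C$ independent of $s$ and $M$. For $M\ge C$ this process is a supermartingale.

Work on $\{\tau>s\}$, and take all integrals below over $[s,\tau\wedge(s+\Delta)]$. Put
\[
N^\pm=\exp\Big(\pm\int\chi\cdot dB^\xi-\frac12\int|\chi|^2\Big),\quad
Z_1=N^+e^{\varsigma\int|\eta|^2},\quad Z_2=\exp\int\big(\tfrac52|\chi|^2-\varsigma|\eta|^2\big).
\]
We have $\E_s^\xi Z_2\le e^{L_s}$, $\E_s^\xi N^-\le1$ and $\exp(\frac12\int|\chi|^2)=(Z_1N^-Z_2)^{1/3}$. By H\"older's inequality,
\[
\E_s^\xi\exp\Big(\frac12\int|\chi|^2\Big)\le\big(e^{L_s}\E_s^\xi Z_1\big)^{1/3}.
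\]
So Novikov's criterion applies on each $\mathscr F_s$-event $\{L_s+\E_s^\xi Z_1\le n\}$. There it gives $\E^\xi_sZ_1\ge\E_s^\xi N^+=1$. Outside the union of these events, $\E_s^\xi Z_1=\infty$. Thus $\E_s^\xi Z_1\ge1$ in all cases, and the tower property over $s=0,\Delta,2\Delta,\dots$ proves (i).

(ii) The relative drift of $Z^2e^{kL}$ is
\[
2\mu^Z+|\chi|^2-ML+k(\mu^L+\sigma^L\cdot\xi)+\tfrac12k^2|\sigma^L|^2+2k\chi\cdot\sigma^L\le(C-M)L .
\]
For $M\ge C$ this is a positive local supermartingale, and Fatou's lemma gives the claim.
\end{proof}

\begin{lemma}\label{lem:lower}
Assume \eqref{standing}, (C1) and $\gamma<1$. Let $u\in\mathcal U$ and an It\^o process $A$ satisfy $D^0(u)\ge0$ and $|\Sigma|^2\le CL$. Suppose that $e^{(1-\gamma)A_t}\to\epsilon$ if $\epsilon>0$, and that $\int_0^Tq\,dt=\infty$ if $\epsilon=0$. Let $\xi\in\mathcal V$. If $V$ belongs to $\mathcal S(u,\xi)$ or is an M-utility of $(u,\xi)$, then $V_0\ge W_0$.
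\end{lemma}

\begin{proof}
Write $dZ\preceq H\,dt$ if $Z-\int H\,dt$ is a local $\Q^\xi$-supermartingale. Let $R=V/W$, suppose that $R_0<1$, and put $\tau=\inf\{t:R_t\ge1\}\wedge T$. On $[0,\tau)$ we have $hW\ge hV$, because $h\geq0$. So in both cases $dV\preceq-(F(c,V)+hV)dt$ there.

Let $N=\mathcal E((1-\gamma)\int\Sigma\cdot dB^\xi)$, which is continuous on $[0,T]$. By \eqref{ito},
\begin{equation}\label{mult}
W_t=W_0N_t\exp\int_0^t\big(\delta\theta-\theta q-h+(1-\gamma)D\big)ds .
\end{equation}
Since $F(c,V)=\theta(qR^{-1/\theta}-\delta)V$, it follows that on $[0,\tau)$
\[
d(RN)\preceq-RN\big[\theta q(R^{-1/\theta}-1)+(1-\gamma)D\big]dt .
\]
Let $(\alpha_1,\alpha_2)$ be $(1/\theta,1)$ if $\theta>1$, $(1,\theta)$ if $0<\theta\le1$, and $(1,0)$ if $\theta<0$. Put $S=R^{\alpha_1}$. In each case
\[
\alpha_1\theta S(R^{-1/\theta}-1)\ge\alpha_2(1-S)\qquad\text{for }R\le1 .
\]
Now $SN=(RN)^{\alpha_1}N^{1-\alpha_1}$ is a concave function of $(RN,N)$ which increases in the first argument. Put $\eta=\xi+a\Sigma$ and $\varsigma=\alpha_1(1-\gamma)/(2a)$; if $a=0$, then $\eta=0$ and we take $\varsigma=1$. By \eqref{D},
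\[
d(SN)\preceq-N\big[\alpha_2q(1-S)+\varsigma|\eta|^2S\big]dt .
\]
Set $\Lambda=N\exp(\varsigma\int_0^\cdot|\eta|^2dt)$ and $\Theta=\alpha_2\int_0^\cdot q\,dt$. Then $S\Lambda e^{-\Theta}+\int_0^\cdot\Lambda e^{-\Theta}d\Theta$ is a positive local supermartingale on $[0,\tau)$.

If $\tau<T$ or $\epsilon>0$, then $S_t\to1$ as $t\uparrow\tau$. If $\tau=T$ and $\epsilon=0$, then $\theta>0$ and so $\Theta_\tau=\infty$. Let $\tau_z=\inf\{t:\Theta_t>z\}\wedge T$. Fatou's lemma, the substitution $z=\Theta_t$, and Lemma \ref{lem:short}(i) with $\xi^\circ=-a\Sigma$ give
\[
S_0\ge\E^\xi\Big[\Lambda_\tau e^{-\Theta_\tau}+\int_0^\tau\Lambda e^{-\Theta}d\Theta\Big]=\int_0^\infty e^{-z}\,\E^\xi[\Lambda_{\tau\wedge\tau_z}]\,dz\ge1 .
\]
This contradicts $R_0<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:market}]
Step 1: The candidate pair.
The process $\ell^*$ is positive and continuous on $[0,T)$, and on $[0,T]$ if $\epsilon>0$. Also $(\pi^*\sigma)^2+|\Sigma^*|^2\le CL$. Hence $u^*\in\mathcal U$. Lemma \ref{lem:short}(i) with $\xi=\xi^\circ=0$ and $\chi=\xi^*$ shows that $\xi^*\in\mathcal V$.

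Under $\Q^{\xi^*}$ the relative drift of $W^*$ is $\delta\theta-\theta\ell^*-h^*\le CL$. So Lemma \ref{lem:short}(ii) applies to $W^*$, and by the product rule it applies to $LW^*$. Since $|h^*|\le CL$, the process $W^*+\int_0^\cdot|h^*|W^*dt$ is piecewise of class (D). Moreover $W_t^*\to\epsilon(X_T^*)^{1-\gamma}$. This follows from (C3), using \eqref{mult} with $D=0$ and $q=\ell^*$ when $\epsilon=0$. Thus $W^*$ is an M-utility.

Step 2: Upper bounds for $V$.
Consider a pair $(u,\xi^*)$ if $\gamma<1$, or a pair $(u^*,\xi)$ if $\gamma>1$. By \eqref{isaacs}, $(1-\gamma)D\le0$. By \eqref{ito} and (C3), $W$ belongs to $\mathcal S$ for this pair. Therefore $(1-\gamma)J\le W_0$.

Let $V$ be an M-utility of the same pair, with $\theta\le1$ or $\gamma<1$. Take $J^1=V$, $J^2=W$ and $f^i=F(c,J^i)+hW$. By \eqref{gauge},
\[
\partial_1\Psi f^1+\partial_2\Psi f^2\le-\delta\theta\Psi+(\partial_1\Psi+\partial_2\Psi)hW\le-\delta\theta\Psi,
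\]
because either $\theta\le1$ or $h\ge0$. We have $\Psi(V,W)\le V$, and $\Psi(V_t,W_t)\to0$ as $t\uparrow T$. Lemma \ref{lem:comp}, applied piecewise, gives $V_0\le W_0$.

Step 3: Lower bounds for $V$ when $\gamma<1$.
For a pair $(u^*,\xi)$, Lemma \ref{lem:lower} gives $V_0\ge W_0$ for every $V\in\mathcal S(u^*,\xi)$ and for every M-utility.

Step 4: Lower bounds for $V$ when $\gamma>1$.
Consider a pair $(u,\xi^*)$. Following the perturbation idea of \cite{HHJ}, let $X^\iota=X+\iota X^*$ and $c^\iota=c+\iota c^*$ for $\iota>0$. These come from a strategy in $\mathcal U$ with initial wealth $(1+\iota)x$, namely a pointwise convex combination of $u$ and $u^*$. The process $W^\iota=(X^\iota e^A)^{1-\gamma}$ satisfies
\[
W^\iota\le\min(W,\iota^{1-\gamma}W^*),\qquad W^\iota\uparrow W\ \text{ as }\iota\downarrow0 .
\]
By Step 1, $W^\iota$ is piecewise of class (D), with a partition and events that do not depend on $\iota$. Its limit at $T$ exists and is at most $\epsilon X_T^{1-\gamma}$. By \eqref{ito} and \eqref{isaacs}, $W^\iota+\int f^1dt$ is a local submartingale for $f^1=F(c^\iota,W^\iota)+h^*W^\iota$. Since $\gamma>1$, $F$ decreases in $c$ and $h^*\le0$.

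Let $V\in\mathcal S(u,\xi^*)$. Then $V+\int f^2dt$ is a local supermartingale for $f^2=F(c^\iota,V)+h^*V$. By \eqref{gauge},
\[
\partial_1\Psi f^1+\partial_2\Psi f^2\le(h^*-\delta\theta)\Psi\le-\delta\theta\Psi .
\]
Also $\Psi(W^\iota,V)\le W^\iota$, and $\Psi(W^\iota_t,V_t)\to0$ as $t\uparrow T$. Lemma \ref{lem:comp}, applied piecewise, gives $W^\iota\le V$. Hence $W_0\le V_0$.

Now let $V$ be an M-utility and $\theta\le1$. Take $f^2=F(c^\iota,V)+h^*W$. On $\{W^\iota>V\}$,
\[
f^1-f^2\le-\delta\theta(W^\iota-V)+|h^*|(W-W^\iota).
\]
Choose a common partition for $W^*$ and $\int|h^*|Wdt$. Suppose that $t_i=T$ or $W_{t_i}\le V_{t_i}$. Then Lemma \ref{lem:comp} gives, on each $\Omega_{i,n}$,
\[
(W^\iota_s-V_s)^+\le C\,\E_s^{\xi^*}\int_s^{t_i}|h^*|(W-W^\iota)dt,\qquad s\in[t_{i-1},t_i).
\]
The right side tends to $0$ as $\iota\downarrow0$, by dominated convergence. Backward induction yields $W_0\le V_0$.

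Dividing the inequalities of Steps 2--4 by $1-\gamma$ proves (a) and (b).
\end{proof}

\section{Application: the Heston model}

Let $\sigma_t=\sqrt{Y_t}$ and $\vartheta_t=\bar\lambda\sqrt{Y_t}$, where
\[
dY_t=(\nu-mY_t)dt+\bar\beta\sqrt{Y_t}(\rho\,dB^1_t+\sqrt{1-\rho^2}\,dB^2_t),\qquad Y_0=y\ge0 .
\]
We assume only that $\nu,\bar\beta>0$, $|\rho|\le1$ and $r,m,\bar\lambda\in\R$. The variance may reach zero. However, $Y_t$ has a scaled noncentral chi-square law for $t>0$, so $Y>0$ $dt\otimes d\mathbb P$-a.e. Condition (C1) holds with $L=1+Y$.

Define
\[
\kappa=m-\frac{1-\Gamma}{\Gamma}\rho\bar\lambda\bar\beta,\qquad
\omega=\frac{(1-\Gamma)(\Gamma(1-\rho^2)+\rho^2)}{\Gamma},
\]
so that $\omega$ has the sign of $1-\Gamma$, and
\begin{equation}\label{H}
\begin{aligned}
H(p)&=\max_{\pi\in\R}\Big\{\pi\bar\lambda-\frac{\pi^2}2+\frac{1-\Gamma}2(\pi^2+2\rho\bar\beta\pi p+\bar\beta^2p^2)\Big\}-mp\\
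&=\frac{\bar\lambda^2}{2\Gamma}-\kappa p+\frac12\bar\beta^2\omega p^2 .
\end{aligned}
\end{equation}
Let $b$ solve $b'=H(b)$, $b(0)=0$, on its maximal interval $[0,T^*)$. It is nonnegative and nondecreasing. It explodes exactly when $\omega>0$ and $H$ has no zero in $[0,\infty)$. Thus $T^*<\infty$ if and only if
\[
\Gamma<1,\qquad\bar\lambda\ne0,\qquad\kappa<d:=\bar\beta|\bar\lambda|\sqrt{\omega/\Gamma},
\]
and then
\[
T^*=\int_0^\infty\frac{dp}{H(p)}=
\begin{cases}
2\arccos(-\kappa/d)/\sqrt{d^2-\kappa^2},&|\kappa|<d,\\
2/d,&\kappa=-d,\\
2\operatorname{arcosh}(-\kappa/d)/\sqrt{\kappa^2-d^2},&\kappa<-d .
\end{cases}
\]
For $A_t=U(T-t,Y_t)$, equation \eqref{hjbi} becomes, in the time to maturity $s$,
\begin{equation}\label{pde}
U_s=\frac12\bar\beta^2yU_{yy}+\nu U_y+yH(U_y)+r+G(U).
\end{equation}
The initial condition is singular when $\epsilon=0$, and we express it through the solution without a stock. Let
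\begin{equation}\label{ode}
g'=\delta^\psi+((\psi-1)r-\delta\psi)g,\quad g(0)=\epsilon^{\psi/\theta},\qquad U^0=\frac{\log g}{\psi-1}.
\end{equation}
Then $(U^0)'=r+G(U^0)$ and $g(s)\ge s/C$ on $[0,T]$. If $\epsilon>0$, then $e^{(1-\gamma)U^0(0)}=\epsilon$. If $\epsilon=0$, then $g(s)\le Cs$.

\begin{theorem}\label{thm:main}
Assume \eqref{standing} and let $a\ge0$.

(i) Suppose that $\psi<1$ or $T<T^*$. Then \eqref{pde} has a unique solution $U\in C^{1,2}((0,T]\times(0,\infty))\cap C((0,T]\times[0,\infty))$ such that, for some $C$,
\begin{equation}\label{bounds}
0\le U_y\le C,\qquad0\le U-U^0\le Cs(1+y),\qquad e^{(1-\psi)(U-U^0)}\le C(1+y).
\end{equation}
With $U$ and $U_y$ evaluated at $(T-t,Y_t)$, and $U_y:=0$ at $y=0$, put
\begin{gather*}
\ell^*_t=\delta^\psi e^{(1-\psi)U},\qquad\pi_t^*=\frac{\bar\lambda+(1-\Gamma)\rho\bar\beta U_y}{\Gamma},\\
\xi_t^*=-a\sqrt{Y_t}\,\big(\pi^*_t+\rho\bar\beta U_y,\ \sqrt{1-\rho^2}\,\bar\beta U_y\big).
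\end{gather*}
Then $(u^*,\xi^*)$ is a saddle point of ${\bf(P_R)}$ on $\mathcal U\times\mathcal V$. The value is $w(0,x,y)$, where
\[
w(t,x,y)=\frac{x^{1-\gamma}}{1-\gamma}e^{(1-\gamma)U(T-t,y)} .
\]
If in addition $\theta\le1$ or $\gamma<1$, the same pair solves ${\bf(P_M)}$ in the sense of Theorem \ref{thm:market}(b), with the same value.

(ii) Suppose that $\psi>1$, $T\ge T^*$ and $y>0$. Then $\sup_{u\in\mathcal U}\inf_{\xi\in\mathcal V}J(u,\xi)=+\infty$.
\end{theorem}

\begin{proof}
Steps 1--4 construct $U$, Steps 5 and 6 finish the proof of (i), and Step 7 proves (ii).

Step 1: Approximation.
We use problems on bounded intervals, as is done for the stationary equation in \cite{Tai}. For $n\ge2$, let $g_n$ solve the equation in \eqref{ode} with $g_n(0)=g(0)+1/n$, and put $U^0_n=\log g_n/(\psi-1)$. Then $s/C\le g_n(s)\le C$ on $[0,T]$. Consider \eqref{pde} on $[1/n,n]$ with
\[
U(0,\cdot)=U^0_n(0),\qquad U_y(s,1/n)=U_y(s,n)=0 .
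\]
This semilinear problem is uniformly parabolic, its coefficients and nonlinearity are smooth, and the initial value satisfies the boundary condition. By the standard theory \cite[Chapters 5 and 7]{Lunardi}, it has a unique maximal solution. That solution is $C^{1,2}$ up to the parabolic boundary, is smooth for $s>0$, and continues as long as $U$ and $U_y$ stay bounded. Until the passage to the limit in Step 4, $U$ denotes this solution, $s\le T$ lies in its interval of existence, and constants do not depend on $n$. Put
\[
p=U_y,\quad z=U-U_n^0,\quad\ell=-G'(U)=\frac{\delta^\psi}{g_n}e^{(1-\psi)z},\quad j(y)=\sqrt{1+(y-1/n)^2}.
\]
On $[1/n,n]$ we have $(1+y)/2\le j\le1+y$, $0\le j'\le1$ and $0\le yj''\le2$. Also $j'(1/n)=0$.

Since $H(0)\ge0$, $U^0_n$ is a subsolution, and so $z\ge0$. Differentiating \eqref{pde} gives
\[
p_s=\tfrac12\bar\beta^2yp_{yy}+\big(\nu+\tfrac12\bar\beta^2+yH'(p)\big)p_y+H(p)-\ell p ,
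\]
with $p=0$ on the parabolic boundary. Here $0$ is a subsolution and $b$ is a supersolution. Hence
\begin{equation}\label{riccati}
p\ge0,\qquad p(s,y)\le b(s)\ \text{ for }s<T^* .
\end{equation}

Step 2: A logarithmic bound when $\psi<1$.
Let $\bar z=C_1+\log j/(1-\psi)$ with $C_1>0$. Both $\bar z_y$ and $y\bar z_{yy}$ are bounded above, and $\bar z_y\geq0$. Therefore
\[
\tfrac12\bar\beta^2y\bar z_{yy}+\nu\bar z_y+yH(\bar z_y)\le Cj ,
\]
with $C$ independent of $C_1$. On the other hand, since $j\ge1$,
\[
G(U_n^0+\bar z)-G(U_n^0)\le-\frac{\delta^\psi}{(1-\psi)g_n}\big(e^{(1-\psi)C_1}-1\big)j .
\]
So $U_n^0+\bar z$ is a supersolution for large $C_1$. Its outward derivative is nonnegative at both ends. Thus
\begin{equation}\label{log}
z\le C_1+\frac{\log j}{1-\psi}.
\end{equation}

Step 3: A gradient bound beyond $T^*$.
Let $\psi<1$ and $T\ge T^*$, so that $\omega>0$. We first bound $U_s$ from above. Define
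\[
\mathcal LZ=Z_s-\tfrac12\bar\beta^2yZ_{yy}-(\nu+yH'(p))Z_y .
\]
Then $\mathcal LU_s+\ell U_s=0$, and $U_s$ satisfies the Neumann condition for $s>0$. Since $G\le\delta\psi/(1-\psi)$, we have $U_s(0,\cdot)\le Cj$. Using $z\ge0$ and $p\ge0$, we find
\begin{align*}
\mathcal Lz&=y(H(p)-pH'(p))+G(U)-G(U^0_n)\le yH(0)-\tfrac12\bar\beta^2\omega yp^2,\\
\mathcal Lj&\ge-Cj-\bar\beta^2\omega yp .
\end{align*}
By \eqref{log}, we can choose $C_2$ such that $Z=C_2+j-z$ satisfies $j/2\le Z\le Cj$. Then
\[
\mathcal LZ\ge-Cj+\bar\beta^2\omega y\big(\tfrac12p^2-p\big)\ge-C_3Z .
\]
Hence $(\mathcal L+\ell)(e^{C_3s}Z)\ge0$. The outward derivative of $Z$ is nonnegative at both ends. The maximum principle gives $U_s\le Ce^{C_3s}Z\le Cj$.

For $s\ge T^*/2$, $g_n$ is bounded away from zero. So \eqref{log} gives $\ell\le Cj$, and hence $-G(U)\le Cj$. Equation \eqref{pde} now yields
\[
\tfrac12\bar\beta^2yp_y+\nu p+yH(p)=U_s-r-G(U)\le C_4(1+y).
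\]
Choose $\bar p>0$ with $\nu\bar p>C_4$ and $H(\bar p)>C_4$. Recall that $p(s,1/n)=0$. At a first point $y$ with $p(s,y)=\bar p$ we would have $p_y\ge0$, which contradicts the last inequality. Together with \eqref{riccati}, this proves $p\le\max(\bar p,b(T^*/2))$.

Step 4: Passage to the limit.
In all cases of (i) we now have $0\le p\le C$. Therefore $z_s\le\frac12\bar\beta^2yz_{yy}+C_5j$. Comparison with $(e^{Ms}-1)j$, where $M=C_5+\bar\beta^2$, gives $z\le Cs(1+y)$. In particular, each approximate solution exists on $[0,T]$ and satisfies \eqref{bounds} with $U_n^0$ in place of $U^0$. The third bound comes from \eqref{log} if $\psi<1$, and from $z\ge0$ if $\psi>1$.

On compact subsets of $(0,T]\times(0,\infty)$, both $U$ and $U_s-\frac12\bar\beta^2yU_{yy}$ are bounded uniformly in $n$. Interior $L^p$ estimates bound $U$ and $U_y$ in parabolic H\"older norms. Interior Schauder estimates then do the same for $U_s$ and $U_{yy}$ \cite[Chapter IV]{LSU}. A subsequence converges in $C^{1,2}_{\rm loc}$ to a solution of \eqref{pde} which satisfies \eqref{bounds}. It is uniformly Lipschitz in $y$, so it extends continuously to $y=0$.

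Step 5: It\^o's formula at the boundary.
Let $U$ be any solution as in (i). We show that It\^o's formula holds for $A_t=U(T-t,Y_t)$ on $[0,T']$ for each $T'<T$, although $Y$ may reach zero. For $0<\varsigma<(T-T')/2$ put
\[
\hat U(t,y)=\frac1\varsigma\int_0^\varsigma U(T-t-s,y)\,ds .
\]
On each set $[0,T']\times(0,n]$, the derivative $\hat U_t$ is bounded, since it is a difference quotient of $U$. Also $\hat U_t+\frac12\bar\beta^2y\hat U_{yy}$ is the time average of $-\nu U_y-yH(U_y)-r-G(U)$, so it is bounded there uniformly in $\varsigma$. Hence $y\hat U_{yy}$ is bounded there for fixed $\varsigma$.

Apply It\^o's formula to $\hat U(t,Y_t+\iota)$ with $\iota>0$. Since $Y\le Y+\iota$, all integrands are bounded along each path, uniformly in $\iota\le1$. They converge as $\iota\downarrow0$ wherever $Y>0$, that is, almost everywhere. By dominated convergence for Lebesgue and stochastic integrals,
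\[
d\hat U(t,Y_t)=\big(\hat U_t+\tfrac12\bar\beta^2Y_t\hat U_{yy}\big)dt+\hat U_y\,dY_t .
\]
Both integrands are bounded along each path uniformly in $\varsigma$, and they converge on $\{Y>0\}$ as $\varsigma\downarrow0$. Therefore
\[
dA_t=\big(-U_s+\tfrac12\bar\beta^2Y_tU_{yy}\big)dt+U_y\,dY_t .
\]

Step 6: Verification and uniqueness.
By Step 5, $\zeta=\bar\beta\sqrt YU_y(\rho,\sqrt{1-\rho^2})$, and \eqref{pde} gives \eqref{hjbi}. Clearly $\vartheta^2+|\zeta|^2\le CL$. We have $\ell^*=\delta^\psi g^{-1}e^{(1-\psi)(U-U^0)}$. If $\theta<0$, then $\epsilon>0$, so $g$ is bounded away from zero and $\ell^*\le CL$. This proves (C2).

By \eqref{bounds}, $A_t-U^0(T-t)\to0$ as $t\uparrow T$. The properties of $g$ listed after \eqref{ode} then give (C3). Theorem \ref{thm:market} now yields the assertions on both games. It also applies to every horizon $s\le T$ and every initial variance $y$. So it determines $U(s,y)$ from the value of ${\bf(P_R)}$, and $U$ is unique.

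Step 7: The infinite value.
Let $\psi>1$ and $T^*\le T$. Then $\gamma\le\Gamma<1$. Fix $T_1\in(0,T^*)$ and put $C_0=1+\delta/(1-\phi)$. For $t\ge T_1$ take
\[
\pi_t=0,\qquad\ell_t=\delta^\psi/g(T-t),\qquad A_t=U^0(T-t).
\]
For $t<T_1$ take $\ell_t=1$ and
\begin{gather*}
\pi_t=\frac{\bar\lambda+(1-\Gamma)\rho\bar\beta\,b(T_1-t)}{\Gamma},\\
A_t=U^0(T-T_1)+\int_0^{T_1-t}(\nu b(s)+r-C_0)ds+b(T_1-t)Y_t .
\end{gather*}
After $T_1$ we have $D^0(u)=0$ and $q=\ell$. Before $T_1$, with $b=b(T_1-t)$, we have $\mu=C_0-r-(H(b)+mb)Y$. So \eqref{H} gives $D^0(u)=q/(1-\phi)\ge0$. Also $|\Sigma|^2\le CL$, and the terminal condition of Lemma \ref{lem:lower} holds. That lemma gives
\[
\inf_{\xi\in\mathcal V}J(u,\xi)\ge\frac{(xe^{A_0})^{1-\gamma}}{1-\gamma}.
\]
Let $\Delta=T^*-T_1$. From $H(p)\le C(1+p)^2$ we get $\Delta=\int_{b(T_1)}^\infty dp/H(p)\ge1/(C(1+b(T_1)))$. Also $g(T-T_1)\ge\Delta/C$. Thus, with $C$ independent of $T_1$,
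\[
A_0\ge\frac{\log\Delta}{\psi-1}+\frac{y}{C\Delta}-C(1+y).
\]
Since $y>0$, this tends to $+\infty$ as $T_1\uparrow T^*$.
\end{proof}

We finish by recovering the known closed form and comparing robust with non-robust investors.

\begin{corollary}
In the situation of Theorem \ref{thm:main}(i), the following hold.

(a) If \eqref{knife} holds, then
\begin{gather*}
e^{(\psi-1)U(s,y)}=\epsilon^{\psi/\theta}E(s,y)+\delta^\psi\int_0^sE(t,y)dt,\\
E(s,y)=\exp\Big((\psi-1)\Big(rs+\nu\int_0^sb\,dt+b(s)y\Big)-\delta\psi s\Big).
\end{gather*}

(b) If $\epsilon\in\{0,1\}$, the rules $\ell^*$ and $\pi^*$ depend on $(\gamma,a)$ only through $\gamma+a$.

(c) At each $(t,y)$, and over the values of $a$ to which (i) applies, $\ell^*$ is nonincreasing in $a$ if $\psi<1$ and nondecreasing in $a$ if $\psi>1$.
\end{corollary}

\begin{proof}
(a) Relation \eqref{knife} says that $\omega=\psi-1$. In particular $T^*=\infty$ if $\psi<1$, so $b$ is defined on $[0,T]$. For $\tilde g=e^{(\psi-1)U}$, equation \eqref{pde} becomes linear:
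\[
\tilde g_s=\tfrac12\bar\beta^2y\tilde g_{yy}+(\nu-\kappa y)\tilde g_y+\big((\psi-1)(r+H(0)y)-\delta\psi\big)\tilde g+\delta^\psi .
\]
The function $E$ solves the homogeneous equation, so the stated expression $\tilde g$ solves this one. Let $\tilde U=\log\tilde g/(\psi-1)$. It is smooth up to $y=0$, and $\tilde U_y$ is an average of values of $b$, hence bounded. Condition (C3) is immediate from the formula. If $\theta<0$, then $\epsilon>0$, and $E(s,y)\ge e^{-Csy}/C$ gives $\tilde g\ge1/(C(1+y))$. So (C2) holds as well. By Theorem \ref{thm:market}, $\tilde U$ and $U$ represent the same value.

(b) In these cases \eqref{pde} and \eqref{ode} involve $\gamma$ and $a$ only through $\Gamma$.

(c) By the first line of \eqref{H}, $H$ is nonincreasing in $\Gamma$. By comparison, so are the solutions in Step 1, and hence so is $U$. Now use $\ell^*=\delta^\psi e^{(1-\psi)U}$.
\end{proof}

For $\epsilon=0$, part (a) is the formula of \cite[Theorem 4.2]{PZ}, now without the conditions (H1)--(H3) of that paper. Part (b) is Maenhout's equivalence between robustness and risk aversion, which the last remark of \cite{PZ} expects for the Heston model on numerical grounds. Part (c) confirms that robustness does not raise consumption when $\psi<1$, as in the figures of \cite{PZ}, and shows that the ordering is reversed when $\psi>1$.

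\begin{Remark}\label{rem:nonunique}
We make no assertion about ${\bf(P_M)}$ when $\gamma>1$ and $\theta>1$. In that regime the utility equation need not determine a payoff. Take $\epsilon=0$, $\bar\lambda=0$ and $a>0$. Then $U=U^0$, $\pi^*=0$, and $W^*$ is deterministic and tends to $0$. Let $\xi\ne0$ be constant with $|h|T<1$. A deterministic process $V=RW^*$ satisfies the dynamics in Definition \ref{def:utility}(b) if
\[
R'=|h|-\theta\ell^*(R^{1-1/\theta}-R).
\]
The right side is positive at $R=0$ and is at most $|h|$ on $[0,1]$. So for every $R_0\in(0,1-|h|T)$ the solution stays in $(0,1)$ on $[0,T)$. Each such $R_0$ gives a different bounded M-utility of $(u^*,\xi)$.
\end{Remark}

\end{document}
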